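# Hazen's quantile estimator dominates the sample quantile in large independent and Markov samples

Claude

*Autonomous unpublished manuscript*

**Abstract**
Eight standard quantile estimators are compared by their mean square error integrated over all levels. The sample is independent or, more generally, generated by a Markov chain whose copula densities are bounded away from zero and infinity. We prove that, from some sample size on, Hazen's interpolated estimator has a strictly smaller integrated error than the ordinary sample quantile for every nondegenerate marginal distribution with finite variance. The required sample size, which we do not compute, does not depend on the marginal distribution. In large samples this is the only domination among the eight estimators. It fails for independent samples of size at most four, and for a negatively associated, 1-dependent sequence at every even sample size.

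**Keywords** Quantile · Estimator · Integrated mean square error · Plotting position · Spacings · Markov chain

## 1 Introduction

Let $X_1,\dots,X_n$ be random variables with a common distribution function $F$ and quantile function
$$Q(p)=\inf\{x:F(x)\ge p\},\qquad 0<p<1 .$$
Write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered sample. We put $X_{(0)}=X_{(1)}$ and $X_{(n+1)}=X_{(n)}$, and define $X_{(x)}$ for real $x\in[0,n+1]$ by linear interpolation. The eight estimators of $Q(p)$ that Dudek and Kuczmaszewska (2024) take from Dielman et al. (1994) are:

- the interpolated estimators
$$E_1=X_{(np+1/2)},\qquad E_2=X_{(np)},\qquad E_7=X_{((n+1)p)};$$
- the lower and the nearest order statistic
$$E_3=X_{(\lfloor np\rfloor)},\qquad E_5=X_{(\lfloor np+1/2\rfloor)};$$
- three versions of the ordinary sample quantile, which differ only when $np$ is an integer,
$$E_4=X_{(\lfloor np\rfloor+1)},\qquad E_6=X_{(\lceil np\rceil)},\qquad E_8=\tfrac12(E_4+E_6).$$

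The estimator $E_1$ goes back to Hazen (1914). It is Definition 5 in the survey of Hyndman and Fan (1996).

Dudek and Kuczmaszewska (2024) simulated the mean square errors for six distributions and three levels and found no overall winner. At $p=0.975$, for instance, $E_1$ gets the lowest mark for four of the six distributions. At a fixed level there cannot be a winner (Remark 1). We ask whether one appears when the whole quantile function is estimated.

**Definition 1** For $F$ with finite variance, the risk of an estimator $T$ is
$$R(T,F)=\int_0^1\mathbb E\,\big(T(p)-Q(p)\big)^2dp .$$
We say that $T$ dominates $T'$ if $R(T,F)\le R(T',F)$ for all such $F$, with strict inequality for at least one.

The common risk of $E_4$, $E_6$ and $E_8$ is the mean squared Wasserstein distance between the empirical and the true distribution, studied in detail by Bobkov and Ledoux (2019).

It is known that smoothing can help for a fixed, regular distribution. Read (1972) showed that a piecewise linear version of the empirical distribution function is better than the step function when $F$ is given and $n$ is large. Reiss (1980), Falk (1984) and Sheather and Marron (1990) obtained second order gains for averages of order statistics under smoothness assumptions. These results concern independent samples, and the sample size from which the gain appears depends on $F$. For estimation of $F$ itself, Cohen and Kuo (1985) proved that the empirical distribution function is admissible among all distributions under squared error integrated against a fixed measure. Brown (1988) and Yu (1989) proved inadmissibility results for invariant losses and continuous $F$. None of these results orders the estimators $E_1,\dots,E_8$.

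We also allow dependence. As in copula-based Markov models (Darsow et al. (1992); Chen and Fan (2006)), the dependence structure is held fixed while $F$ varies.

**Definition 2** Let $0<\delta\le1$. A sequence $\{U_i,i\ge1\}$ belongs to $\mathcal M(\delta)$ if it is a Markov chain, not necessarily homogeneous, with uniform marginals on $(0,1)$ and transition densities with values in $[\delta,1/\delta]$. The sample with marginal distribution $F$ is $X_i=Q(U_i)$.

**Example 1** Independent samples correspond to $\delta=1$. A chain generated by a Frank copula, or by a Farlie–Gumbel–Morgenstern copula with parameter in $(-1,1)$, belongs to some $\mathcal M(\delta)$. By (1) below, all chains in $\mathcal M(\delta)$ are $\varphi$-mixing, and hence $\rho$-mixing, at a geometric rate.

The paper has two aims. In Section 2 we show that, for chains in $\mathcal M(\delta)$ and large $n$, the only possible domination is that of $E_1$ over the ordinary sample quantile. In Section 3 we prove that this domination does hold for $n\ge n_0(\delta)$. Nothing but a finite variance is assumed about $F$, which may have atoms, gaps or heavy tails.

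## 2 Comparative analysis of the risks

Let $N(J)$ be the number of the points $nU_1,\dots,nU_n$ in a set $J\subset(0,n)$. Put
$$N(t)=N((0,t]),\qquad p_k(t)=P(N(t)=k),\qquad I_k=\{t\in(0,n):N(t)=k\},$$
$$\pi_k(t)=e^{-t}t^k/k!,\qquad w_k(t)=(1-2|t-k|)_+^2 .$$
The letter $C$ denotes constants depending only on $\delta$. All terms $o(1)$ refer to $n\to\infty$ and are uniform over $\mathcal M(\delta)$.

**Lemma 1** *Let $\{U_i\}\in\mathcal M(\delta)$.*

*(a) Fix $L>0$ and integers $j_1,j_2,j_3\ge0$. Uniformly over disjoint, possibly empty, intervals $J_1,J_2,J_3\subset(0,n)$ of length at most $L$,*
$$P\big(N(J_i)=j_i,\ i=1,2,3\big)=(1+o(1))\prod_{i=1}^3\pi_{j_i}(|J_i|).$$

*(b) $P(N(J)\le1)\le2e^{-\delta|J|/2}$ for every interval $J\subset(0,n)$, and $\operatorname{Var}N(t)\le C\min(t,n-t)$.*

*(c) $\sum_{k\in\mathbb Z}|p_{k+1}(t)-p_k(t)|\le C\min(t,n-t)^{-1/2}$.*

*(d) $\mathbb E|I_k|\le C$ for all $k$.*

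**Proof** The transition densities are doubly stochastic and at least $\delta$. Each transition therefore contracts the supremum norm of functions with integral zero by the factor $1-\delta$. So the density $c_{ij}$ of $(U_i,U_j)$, $i<j$, satisfies
$$\delta\le c_{ij}\le\delta^{-1},\qquad |c_{ij}-1|\le\delta^{-1}(1-\delta)^{j-i-1}.\tag{1}$$
By the Markov property, the conditional density of $U_i$ given all the other variables is at least $\delta^3$.

(a) Let $\varrho_r$ be the sum of the densities of $(nU_{i_1},\dots,nU_{i_r})$ over all ordered $r$-tuples of distinct indices, with $\varrho_0=1$. By (1), $\varrho_r\le\delta^{-r}$, and $\varrho_r\to1$ uniformly for each fixed $r$. Put $J=J_1\cup J_2\cup J_3$. By inclusion–exclusion, the probability in question is
$$\frac1{j_1!j_2!j_3!}\sum_{r\ge0}\frac{(-1)^r}{r!}\int_{J_1^{j_1}\times J_2^{j_2}\times J_3^{j_3}\times J^r}\varrho_{j_1+j_2+j_3+r}.$$
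Divide by $\prod|J_i|^{j_i}$ and use dominated convergence.

(b) If $N(J)\le1$, one half of $J$ is empty. A given half is empty with probability at most $(1-\delta|J|/2n)^n$. The variance bound follows by summing covariances with the help of (1).

(c) Given the variables with even indices, those with odd indices are independent. Then $N(t)$ is a constant plus a sum of independent indicators, with variance $\sigma^2\ge\delta^6\min(t,n-t)/4$. Such a sum has a unimodal law whose largest probability is $O(1/\sigma)$. Its successive differences therefore have absolute sum $O(1/\sigma)$. Now average over the conditioning.

(d) By symmetry let $0\le k\le n/2$. For a set $S$ of $k$ indices put $v_S=\max_{i\in S}nU_i$, with $v_\emptyset=0$. Let $0<x<n$ and $i\notin S$. Given all variables other than $U_i$, the probability of $nU_i>v_S+x$ is at most $1-\delta^3x/n$ times that of $nU_i>v_S$. Using this for each $i\notin S$ in turn gives
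$$P(|I_k|>x)\le(1-\delta^3x/n)^{n-k}\sum_SP(nU_i>v_S\text{ for all }i\notin S)\le e^{-\delta^3x/2},$$
because the events in the sum are disjoint. □

Let $\nu$ be the measure on $(0,n)$ given by $\nu([s,t))=Q(t/n)-Q(s/n)$. The spacings of the sample are $D_k=X_{(k+1)}-X_{(k)}=\nu(I_k)$, $1\le k\le n-1$. Put $a_k=\int w_k\,d\nu$ and
$$A_n(\nu)=\sum_{k=1}^{n-1}\mathbb ED_k^2=\iint G_n\,d\nu\,d\nu,\qquad B_n(\nu)=\sum_{k=1}^{n-1}a_k\,\mathbb ED_k=\sum_{k=1}^{n-1}a_k\int p_k\,d\nu,$$
where $G_n(s,t)=P(1\le N(s)=N(t)\le n-1)$.

**Lemma 2** *For any joint law of the uniform variables $U_1,\dots,U_n$ and any $F$ with finite variance,*
$$R(E_4,F)-R(E_1,F)=\frac1{6n}\Big(A_n(\nu)-\frac32B_n(\nu)\Big).\tag{2}$$

**Proof** Put $t=np$. On the interval $|t-k|<1/2$, $1\le k\le n-1$, we have $E_1-E_4=D_kw_k'(t)/8$ almost everywhere. Outside these intervals $E_1=E_4$. Now $\int (w_k'/8)^2dt=1/12$, and integration by parts gives $\int w_k'\,(E_4-Q)\,dt=a_k-D_k$. The integral of $(E_4-Q)^2-(E_1-Q)^2$ in $t$ over the $k$-th interval is thus
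$$\tfrac14D_k(D_k-a_k)-\tfrac1{12}D_k^2=\tfrac16\big(D_k^2-\tfrac32a_kD_k\big).$$
Sum over $k$, divide by $n$ and take expectations. □

Let $F_\theta$ be the distribution with mass $\theta$ at $0$ and mass $1-\theta$ at $1$.

**Theorem 1** *There is $n_1(\delta)$ such that, for $\{U_i\}\in\mathcal M(\delta)$ and $n\ge n_1(\delta)$, the estimator $E_i$ can dominate $E_j$ only if $i=1$ and $j\in\{4,6,8\}$.*

**Proof** Fix $n\ge4$ and let $\theta\to0$. A sample from $F_\theta$ contains one zero with probability $n\theta+O(\theta^2)$, and more than one with probability $O(\theta^2)$. If it contains none, the integrated squared error is $\theta$. Hence
$$R(E_i,F_\theta)=(1+\lambda_i^-)\theta+o(\theta),$$
where $\lambda_i^-$ is $n$ times the integral over $p$ of the squared weight of $X_{(1)}$ in $E_i$. Letting $\theta\to1$ gives in the same way a constant $\lambda_i^+$, formed with the weight of $X_{(n)}$. The constants are listed in Table 1.

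**Table 1** Risk constants for nearly degenerate distributions

| | $E_1$ | $E_2$ | $E_3$ | $E_4,E_6,E_8$ | $E_5$ | $E_7$ |
|---|---|---|---|---|---|---|
| $\lambda^-$ | $5/6$ | $4/3$ | $2$ | $1$ | $3/2$ | $4n/(3n+3)$ |
| $\lambda^+$ | $5/6$ | $1/3$ | $0$ | $1$ | $1/2$ | $4n/(3n+3)$ |

If $E_i$ dominates $E_j$, then $\lambda_i^-\le\lambda_j^-$ and $\lambda_i^+\le\lambda_j^+$. Identifying $E_6$ and $E_8$ with $E_4$, this leaves the pairs $(i,j)=(1,4),(1,7),(4,7),(2,5)$. We exclude the last three.

Take $F_{1/2}$. If both values occur in the sample, the graph of the error of $E_7$ is that of $E_1$, contracted towards $p=1/2$ by the factor $n/(n+1)$. Otherwise the two errors coincide. So $R(E_7,F_{1/2})<R(E_1,F_{1/2})$. Moreover, $A_n\to1$ and $B_n\to0$ by Lemma 1(b),(c). By (2), $R(E_1,F_{1/2})<R(E_4,F_{1/2})$ for large $n$. This excludes $(1,7)$ and $(4,7)$.

Now take $\theta=1-1/(2n)$, and let $Z$ be the number of ones in the sample. If $Z=1$, then $E_5$ has integrated squared error $0$, while $E_2$ has $1/(12n)$. If $2\le Z\le n-1$, then $E_2$ is better by $1/(6n)$. If $Z\in\{0,n\}$, the two coincide. By Lemma 1(a),(b),
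$$n\big(R(E_5,F_\theta)-R(E_2,F_\theta)\big)\to\frac{4-7e^{-1/2}}{24}<0 .$$
This excludes $(2,5)$. □

**Remark 1** At a fixed $p$, two different estimators from the list are $X_{(x)}$ and $X_{(y)}$ with $1\le x<y\le n$. Under $F_\theta$ the first has the smaller mean square error if $\theta>p$, and the second if $\theta<p$. So there is no domination at any single level.

The remaining pair needs restrictions on both the sample size and the dependence.

**Example 2** Let the sample be independent and uniform on $\{1,\dots,n\}$. For $n=2,3,4$ the pair $(A_n,B_n)$ equals $(\frac12,\frac12)$, $(\frac{48}{27},\frac{36}{27})$ and $(\frac{856}{256},\frac{572}{256})$, respectively. By (2), $E_4$ is better than $E_1$ in each case. For $n=1$ the two estimators coincide.

**Example 3** Let $U_1,U_3,\dots$ be independent and uniform, and put $U_{2i}=1-U_{2i-1}$. This sequence is negatively associated. It is also 1-dependent, and hence $\varphi$-, $\rho$- and $\rho^*$-mixing. For every even $n$ we have $R(E_4,F_{1/2})=0$ and $R(E_1,F_{1/2})=1/(12n)$.

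## 3 Domination of the sample quantile

By (2), we have to bound $B_n/A_n$ by a constant smaller than $2/3$, uniformly in $\nu$. We treat the ends of $(0,n)$ first, then the middle, and then combine the two.

Near the left end the points $nU_i$ resemble a Poisson process. For a finite measure $\nu$ with compact support in $(0,\infty)$, put
$$G(s,t)=(e^{\min(s,t)}-1)e^{-\max(s,t)},\qquad A(\nu)=\iint G\,d\nu\,d\nu,$$
$$m_k=\int\pi_k\,d\nu,\qquad B(\nu)=\sum_{k\ge1}a_km_k .$$
Let $V(t)=e^{2t}-e^t$ and $\phi(y)=\int_{(y,\infty)}e^{y-t}d\nu(t)$. Since $G(s,t)=V(\min(s,t))e^{-s-t}$, Fubini's theorem gives
$$A(\nu)=\int_0^\infty(2-e^{-y})\phi(y)^2dy,\qquad m_k=\int_0^\infty\pi_{k-1}\phi\,dy\quad(k\ge1).\tag{3}$$
For an absolutely continuous $h$ with $h(0)=0$, put $\|h\|^2=\int_0^\infty h'^2/V'\,dy$. By the Cauchy–Schwarz inequality,
$$\int h(t)e^{-t}d\nu(t)=\int_0^\infty h'(y)e^{-y}\phi(y)\,dy\le\|h\|\sqrt{A(\nu)}.\tag{4}$$

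We call $[k-\frac12,k+\frac12)$ the $k$-th cell, and put $u_k=(1+w_k)/2$ on it. The function $u_k$ is log-convex on each half of the cell, so $w_k(t)\le u_k(t)\le4^{-|t-k|}$. On $[\frac32,\infty)^2$ the function $\log G$ is Lipschitz in each variable with constant $(1-e^{-3/2})^{-1}<\log4$. Hence, for $s$ in cell $k\ge2$ and $t$ in cell $l\ge2$,
$$G(s,t)\ge G(k,l)\,u_k(s)u_l(t).\tag{5}$$

**Lemma 3** *If $\nu$ is finite with compact support in $[\frac52,\infty)$, then $B(\nu)\le\frac12A(\nu)$.*

**Proof** Let $\hat\nu$ put mass $a_k$ at each integer $k\ge3$. By (5), $A(\hat\nu)\le A(\nu)$. Let $h(0)=0$ and $h(k)=e^km_k$ for $k\ge3$, and let $h$ be an affine function of $V$ between these points. Applying (4) to $\hat\nu$ gives $B(\nu)\le\|h\|\sqrt{A(\nu)}$.

Put $r=e^{-1}$. For $k\ge4$ we have $e^{-2k}(V(k)-V(k-1))\ge0.85$, so
$$\|h\|^2\le\frac{m_3^2}{1-e^{-3}}+\frac1{0.85}\sum_{k\ge4}(m_k-rm_{k-1})^2 .$$
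The last sum equals
$$(1-r)^2\sum_{k\ge3}m_k^2+r\sum_{k\ge3}(m_{k+1}-m_k)^2-(1-r)m_3^2.$$
Consequently
$$\|h\|^2\le\frac13m_3^2+\frac12\sum_{k\ge3}\big(m_k^2+(m_{k+1}-m_k)^2\big).$$

The functions $1$ and $(y-k)/\sqrt k$ are orthonormal for the density $\pi_{k-1}$. So (3), Bessel's inequality and the Cauchy–Schwarz inequality give
$$m_k^2+k(m_{k+1}-m_k)^2\le\int\pi_{k-1}\phi^2,\qquad m_3^2\le\int\frac{\pi_2^2}{\pi_1}\int\pi_1\phi^2=\frac32\int\pi_1\phi^2 .$$
Therefore $\|h\|^2\le\frac12\int(1-e^{-y})\phi^2\le\frac14A(\nu)$. □

The first two cells leave much less room. Already a single atom at $1$ has $B/A=1/(e-1)>0.58$.

**Lemma 4** *There is an absolute constant $\kappa<2/3$ such that $B(\nu)\le\kappa A(\nu)$ for every finite measure $\nu$ with compact support in $(0,\infty)$.*

**Proof** Put
$$K(s,t)=G(s,t)-\frac34\sum_{k\ge1}\big(w_k(s)\pi_k(t)+w_k(t)\pi_k(s)\big)$$
and $K(\mu,\mu')=\iint K\,d\mu\,d\mu'$, so that $K(\nu,\nu)=A(\nu)-\frac32B(\nu)$. Let $\nu_1,\nu_2,\nu_3$ be the restrictions of $\nu$ to $(0,\frac32)$, $[\frac32,\frac52)$ and $[\frac52,\infty)$. Put $x=\int u_2\,d\nu_2$, so that $x\ge a_2$.

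We use the following fact about a half-cell with endpoints $k$ and $k'=k\pm\frac12$:
$$f(k)\ge0,\quad f(k')\ge0,\quad f''\le8\big(f(k)+f(k')\big)\quad\Longrightarrow\quad f\ge f(k)w_k .\tag{6}$$
Indeed, $f(t)-f(k)w_k(t)-4f(k')(t-k)^2$ is concave there and vanishes at both endpoints.

*Step 1: the diagonal terms.* Lemma 3 gives
$$K(\nu_3,\nu_3)\ge\tfrac14A(\nu_3).\tag{7}$$
On cell 2 we have $\pi_2\le2e^{-2}$ and $w_2(s)+w_2(t)\le2u_2(s)u_2(t)$. Together with (5), this gives
$$K(\nu_2,\nu_2)\ge(1-4e^{-2})x^2\ge0.458\,x^2.\tag{8}$$

For $\nu_1$, put $s_0=\log\frac43$. Define $h$ by $h(0)=0$, with $h'=\frac34$ on $(0,s_0)$, $h'=V'/e$ on $(s_0,1)$ and $h'=0$ on $(1,\infty)$. Then
$$h(1)=\tfrac34s_0+e^{-1}\big(e^2-e-\tfrac49\big)=1.7705\ldots,$$
$$\|h\|^2=\tfrac9{16}\big(2\log\tfrac54-\tfrac14\big)+e^{-2}\big(e^2-e-\tfrac49\big)=0.6823\ldots$$
Let $\zeta(t)=(h(t)-\frac34t)e^{-t}$. This function is nonnegative on $[0,\frac32]$, since $V'(s_0)/e>\frac34$ and $h(1)>\frac98$. Also $\zeta(1)=0.3754\ldots$, and direct differentiation gives $\zeta''<2$ on both halves of cell 1. By (6), $\zeta\ge\zeta(1)w_1$ on $[0,\frac32]$.

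By (4), $A(\nu_1)\ge2a_1\int he^{-t}d\nu_1-a_1^2\|h\|^2$. Hence
$$K(\nu_1,\nu_1)\ge2a_1\int\zeta\,d\nu_1-a_1^2\|h\|^2\ge\big(2\zeta(1)-\|h\|^2\big)a_1^2\ge0.068\,a_1^2.\tag{9}$$

*Step 2: a bound off the diagonal.* Let $k\in\{1,2\}$, let $s$ lie in the interval defining $\nu_k$, and let $t$ lie in cell $l>k$. Put
$$\omega=w_l(t)e^{t-l}\in[0,1],\qquad g_l(s)=e^s-1-\tfrac34e^{-s}(es)^l/l! .$$
Then
$$e^tK(s,t)=(1-\omega)(e^s-1)+\omega g_l(s)-\tfrac34w_k(s)t^k/k! .$$

For $s\le\frac12$ we have $\frac34(es)^l/l!\le\frac38e^2s^2\le s+\frac32s^2\le V(s)$, so $g_l(s)\ge0$. As a function of $l$, the quantity $(es)^l/l!$ increases up to $l=\lfloor es\rfloor$ and then decreases. This gives, for all $l\ge2$,
$$g_l(1)>0.698,\qquad g_l(\tfrac32)>1.5,\qquad g_l(2)>2.37,\qquad g_l(\tfrac52)>2.7,$$
and $g_l(1)>0.794$ for $l\ge3$. Furthermore,
$$g_l''(s)=e^s+\frac{3e^{l-s}s^{l-2}}{4\,l!}\big(l-(l-s)^2\big).$$
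On cell $k$ the second term can be positive only for $l\in\{k+1,k+2\}$, and it is then less than $2.8$. Thus (6) applies to $g_l$ on both halves of cell $k$. It applies to $e^s-1$ as well. We obtain
$$K(s,t)\ge-w_k(s)e^{-t}\psi_k(t),\qquad\psi_k(t)=\frac{3t^k}{4\,k!}-(1-\omega)(e^k-1)-\omega g_l(k).\tag{10}$$

*Step 3: the term $K(\nu_1,\nu_2)$.* For $t=2+y$ in cell 2, and with $b=e-\frac52$,
$$e^{2-t}\psi_1(t)=e^{-y}\big(\tfrac34y-b\big)+\tfrac{3e}8w_2(t).$$
The first term is at most $-b+y_+\le-b+\frac12(1-w_2(t))$. Since $0\le w_2\le1$, the whole expression is at most $(\frac{3e}8-b)u_2(t)$. As $e^{-2}(\frac{3e}8-b)<0.1085$, we get
$$2K(\nu_1,\nu_2)\ge-0.217\,a_1x.\tag{11}$$

*Step 4: the terms $K(\nu_k,\nu_3)$.* For $t\ge3$ put
$$h_1(t)=\tfrac34t-0.794,\qquad h_2(t)=\tfrac38t^2-2.37,$$
and for $t\le3$ put $h_k(t)=h_k(3)V(t)/V(3)$. Both functions are nonnegative. By Step 2, $\psi_k\le h_k$ on $[3,\infty)$.

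The same holds for $t=3-z$ with $0\le z\le\frac12$. Indeed, $\psi_2(t)\le\frac{27}8-g_3(2)<0$ there, and
$$\psi_1(t)\le0.532-\tfrac34z+0.924(1-2z)^2\le1.456-3z+z^2\le h_1(t).$$
The last inequality is Taylor's formula, with $h_1(3)=1.456$, $V'(3)/V(3)<2.06$ and $V''(\frac52)/V(3)>1.5$.

Using $V(3)>383.3$, and $V'(t)\ge1.95e^{2t}$ for $t\ge3$, we find
$$\|h_1\|^2\le0.0059,\qquad\langle h_1,h_2\rangle\le0.0051,\qquad\|h_2\|^2\le0.0072,$$
where $\langle\cdot,\cdot\rangle$ is the inner product associated with $\|\cdot\|$. By (10) and (4),
$$2K(\nu_1+\nu_2,\nu_3)\ge-2\|a_1h_1+xh_2\|\sqrt{A(\nu_3)}\ge-4.2\,\|a_1h_1+xh_2\|^2-\frac{A(\nu_3)}{4.2}.\tag{12}$$

*Step 5: conclusion.* Adding (7), (8), (9), (11) and (12) yields
$$K(\nu,\nu)\ge0.043\,a_1^2-0.26\,a_1x+0.427\,x^2+0.01\,A(\nu_3).$$
The quadratic form in $(a_1,x)$ is positive definite, since $0.26^2<4\cdot0.043\cdot0.427$. By (5), $A(\nu_3)\ge(1-e^{-3})\sum_{k\ge3}a_k^2$. So $K(\nu,\nu)\ge c\sum_{k\ge1}a_k^2$ for an absolute constant $c>0$.

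By (3) and Jensen's inequality, $\sum_{k\ge1}m_k^2\le A(\nu)$. It follows that $cB^2\le A\,(A-\frac32B)$. For $\nu\ne0$, the ratio $B/A$ is therefore at most the positive root $\kappa$ of $c\kappa^2+\frac32\kappa=1$, and $\kappa<2/3$. □

We return to a chain in $\mathcal M(\delta)$. For a finite measure $\nu$ on $(0,n)$ put $M(\nu)=\sum_j\nu([j,j+1))^2$. We need a form of Schur's test. If $0\le H_k\le p_k+p_{k+1}$ for all $k$, and $\sum_kH_k\le\eta$ on the support of $\nu$, then
$$\sum_k\Big(\int H_k\,d\nu\Big)^2\le C\eta M(\nu).\tag{13}$$
To see this, let $\mu(t)=\nu([\lfloor t\rfloor,\lfloor t\rfloor+1))$. The $k$-th term is at most $\int H_k\mu^{-1}d\nu\int H_k\mu\,d\nu$. The first factor is bounded, because $\int p_k\mu^{-1}d\nu\le\mathbb E|I_k|+2\le C$ by Lemma 1(d). The second factors sum to at most $\eta M(\nu)$.

From now on $L\ge2$ and $n>6L$. The letter $\varepsilon$ denotes quantities that tend to zero, uniformly in $\nu$ and in the chain, when first $n\to\infty$ and then $L\to\infty$.

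**Lemma 5** *If $\{U_i\}\in\mathcal M(\delta)$ and $\nu$ is a finite measure on $[L,n-L]$, then*
$$B_n(\nu)\le\big(\sqrt{3/8}+\varepsilon\big)A_n(\nu).$$

**Proof** Put $W=\iint e^{-|s-t|}d\nu\,d\nu$, so that $M(\nu)\le eW$. Let $d_k=\mathbb E\,\nu(I_k)=\int p_k\,d\nu$. We regard $a$ and $d$ as elements of $\ell^2(\mathbb Z)$, with norm $|\cdot|$.

By Jensen's inequality,
$$\sum_k\Big(\frac{d_k+d_{k+1}}2\Big)^2\le\iint\Big[\tfrac12P\big(N(s)=N(t)\big)+\tfrac14P\big(|N(s)-N(t)|=1\big)\Big]d\nu\,d\nu .$$
For $|s-t|\le L$, Lemma 1(a) shows that the kernel in brackets is $q(s-t)+o(1)$, where $q(y)=\frac14(2+|y|)e^{-|y|}$. In the same range, Lemma 1(a),(b) gives $G_n(s,t)=e^{-|s-t|}+o(1)+O(e^{-\delta L/2})$. For $|s-t|>L$ all these kernels are at most $Ce^{-\delta|s-t|/2}$. After integration, each error is therefore $\varepsilon M(\nu)$.

The Fourier transform of $e^{-|y|}$ is $2/(1+\xi^2)$, and that of $q$ is
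$$\frac1{1+\xi^2}+\frac{1-\xi^2}{2(1+\xi^2)^2}\le\frac34\cdot\frac2{1+\xi^2}.$$
Let $S$ be the moving average of four consecutive terms. It is the two-term average followed by a contraction of $\ell^2$. Hence
$$A_n(\nu)=(1+\varepsilon)W,\qquad|Sd|^2\le\big(\tfrac34+\varepsilon\big)W.$$

The function $(4-|y|)_+/16$ has Fourier transform $\sin^2(2\xi)/(2\xi)^2\le1/(1+\xi^2)$. Since $w_k(t)\le e^{-|t-k|}$, we get
$$|Sa|^2=\sum_{k,l}\frac{(4-|k-l|)_+}{16}a_ka_l\le\frac12\sum_{k,l}e^{-|k-l|}a_ka_l\le\frac12W,\qquad|a|^2\le W.$$

Finally, (13) and Lemma 1(c) give $\sum_k(d_{k+1}-d_k)^2\le CL^{-1/2}W$. The operator $S^*S$ is an average of shifts by at most three places, so $|d-S^*Sd|\le\varepsilon\sqrt W$. Thus
$$B_n(\nu)=\sum_ka_kd_k\le|Sa|\,|Sd|+|a|\,|d-S^*Sd|\le\big(\sqrt{3/8}+\varepsilon\big)W .$$
□

**Theorem 2** *There is an absolute constant $c_0>0$, and for every $\delta\in(0,1]$ an integer $n_0(\delta)$, with the following property. If $\{U_i\}\in\mathcal M(\delta)$ and $n\ge n_0(\delta)$, then for every nondegenerate $F$ with finite variance*
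$$R(E_4,F)-R(E_1,F)\ \ge\ \frac{c_0}{n}\sum_{k=1}^{n-1}\mathbb E\big(X_{(k+1)}-X_{(k)}\big)^2\ >\ 0 .\tag{14}$$
*For such $n$, the estimator $E_i$ dominates $E_j$ if and only if $i=1$ and $j\in\{4,6,8\}$.*

**Proof** Put $\kappa'=\max(\kappa,\sqrt{3/8})<2/3$. We show that
$$B_n(\nu)\le(\kappa'+\varepsilon)A_n(\nu).\tag{15}$$
By monotone convergence we may assume that $\nu$ is finite with compact support in $(0,n)$.

Suppose first that $\nu$ is carried by $(0,2L]$. Only indices $k\le2L+1$ contribute to $B_n$. For these, Lemma 1(a) gives $p_k=(1+o(1))\pi_k$ uniformly on $(0,2L]$. For $s\le t\le2L$ and every fixed $r$, it also gives
$$G_n(s,t)\ge(1+o(1))\sum_{j=1}^re^{-t}s^j/j! .$$
Since $r$ is arbitrary, $G_n\ge(1-o(1))G$ uniformly on $(0,2L]^2$. So (15) follows from Lemma 4. The chain $\{1-U_i\}$ also belongs to $\mathcal M(\delta)$, so (15) holds for measures on $[n-2L,n)$ too. Lemma 5 covers measures on $[L,n-L]$.

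For general $\nu$ we use a quadratic partition of unity, as in the IMS localization formula (Cycon et al. (1987), Chapter 3). Choose nonnegative functions $\chi_1,\chi_2,\chi_3$ with $\sum\chi_j^2=1$ and Lipschitz constant at most $2/L$. They are to vanish outside $(0,2L]$, $[L,n-L]$ and $[n-2L,n)$, respectively. Put
$$\Delta(s,t)=1-\sum_j\chi_j(s)\chi_j(t)=\frac12\sum_j\big(\chi_j(s)-\chi_j(t)\big)^2 .$$
Then $0\le\Delta(s,t)\le\min(1,6|s-t|^2/L^2)$. In particular, $\sum_jA_n(\chi_j\nu)\le A_n(\nu)$. Applying (15) to the three measures $\chi_j\nu$, we get
$$B_n(\nu)\le(\kappa'+\varepsilon)A_n(\nu)+\sum_{k=1}^{n-1}a_k\int H_k\,d\nu,\qquad H_k(t)=p_k(t)\sup_{|s-k|\le1/2}\Delta(s,t).\tag{16}$$

It remains to bound the last sum. Write $\tau=\tau(t)=\min(t,n-t)$, and recall that $\mathbb EN(t)=t$.

- If $\tau\le3L$, Lemma 1(b) gives $\sum_kH_k(t)\le CL^{-2}(\operatorname{Var}N(t)+1)\le C/L$.
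- If $\tau>3L$, then $H_k(t)=0$ unless $|k-t|\ge\tau/4$. Chebyshev's inequality again gives $\sum_kH_k(t)\le C/L$.
- If $t\le1$, then $H_k(t)=0$ unless $k\ge L/2$. Markov's inequality gives the sharper bound $\sum_kH_k(t)\le2\tau/L$. By symmetry this also holds for $t\ge n-1$.

Let $\nu'$ be the restriction of $\nu$ to $[1,n-1)$, and put $Y=\int\tau\,d(\nu-\nu')$. By (13) and the Cauchy–Schwarz inequality, the last sum in (16) is at most
$$C\Big(\sum_{k=1}^{n-1}a_k^2\Big)^{1/2}\Big(L^{-1/2}M(\nu')^{1/2}+L^{-1}Y\Big).$$

Let $0\le t-s\le1$. Consider the interval of length $\min(s,1)$ just before $(s,t]$ and the interval of length $\min(n-t,1)$ just after it. Apply Lemma 1(a) to the event that each of these contains one point while $(s,t]$ is empty. For large $n$ this gives
$$G_n(s,t)\ge\tfrac12e^{-3}\min(s,1)\min(n-t,1).\tag{17}$$
Hence each of $\sum_{k=1}^{n-1}a_k^2$, $M(\nu')$ and $Y^2$ is at most $CA_n(\nu)$. The last sum in (16) is therefore at most $CL^{-1/2}A_n(\nu)$, which proves (15).

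Now choose $L$, and then $n_0(\delta)\ge n_1(\delta)$, so that (17) holds and $\varepsilon\le\frac12(\frac23-\kappa')$ in (15) for all $n\ge n_0(\delta)$. By (2), the first inequality in (14) holds with $c_0=\frac18(\frac23-\kappa')$. If $F$ is nondegenerate, then $\nu\ne0$, and $A_n(\nu)>0$ by (17). The last assertion follows from Theorem 1. □

**Remark 2** The size of the gain depends strongly on $F$. For an independent uniform sample on $(0,1)$, formula (2) gives a gain of $(1+o(1))/(4n^2)$, against the risk $R(E_4,F)=1/(6n)$. On the other hand, Table 1 shows that $R(E_1,F_\theta)/R(E_4,F_\theta)\to11/12$ as $\theta\to0$, however large $n$ is.

**Remark 3** Hazen's constant cannot be lowered much. Consider $T_\alpha=X_{((n+1-2\alpha)p+\alpha)}$ for $0\le\alpha\le\frac12$, so that $T_{1/2}=E_1$ and $T_0=E_7$. Counting the zeros in a sample from $F_{1/n}$, as in the proof of Theorem 1, gives
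$$n\big(R(E_4,F_{1/n})-R(T_\alpha,F_{1/n})\big)\to\Big(1-\frac2e\Big)\Big(\alpha-\frac13\Big)-\frac{\alpha^3+(1-\alpha)^3}{3e}.$$
The limit is negative for $0\le\alpha\le0.45$. So the domination fails for Blom's choice $\alpha=3/8$, and for the choice $\alpha=1/3$ recommended by Hyndman and Fan (1996).

**Remark 4** The proof does not give a usable value of $n_0(\delta)$. Example 2 shows that $n_0(1)\ge5$, and we do not know whether five independent observations suffice. Example 3 shows that Definition 2 cannot be replaced by negative association or by a mixing rate alone. Copulas with unbounded densities, such as the Gaussian copula with nonzero correlation, are not covered by Theorem 2.
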